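\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\HPhi}{H_{\Phi}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defeq}{\triangleq}
\newcommand{\mt}[1]{\boldsymbol{#1}}
\newcommand{\nortr}{\overline{\operatorname{tr}}}
\newcommand{\Var}{\operatorname{Var}}

\title{Independence Structure from Ribbons: Hypercontractivity,\\ Convex Order, and Matrix $\Phi$-Entropy}
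\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent random variables have a full hypercontractivity ribbon. We prove a converse. Let $X_1,\dots,X_n$ be finite random variables whose marginal probabilities are all at least $1/q$, and let $\lambda$ be any point of their ribbon. We show that each $X_i$ can be erased with probability $1-\lambda_i$, and otherwise resampled with probability $1-\theta$, by a noise that is correlated across coordinates and makes the outputs exactly independent. Here $\theta=c\log\log q/\log q$ for a universal constant $c$, and this order is optimal. For $K$-spread distributions we obtain $\theta=c/K$ on arbitrary finite alphabets. The same method shows that every integrable, negatively orthant dependent random vector is, after centering, dominated in the convex order by a universal multiple of its independent version. Finally, with either value of $\theta$ and under the corresponding hypothesis, every matrix $\Phi$-ribbon contains $\theta^2/4$ times the hypercontractivity ribbon, uniformly in $n$ and in the matrix dimension.
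\end{abstract}

\section{Introduction}
Let $X=(X_1,\dots,X_n)$, where $X_i$ has law $p_i$ with finite support $\cX_i$. The \emph{hypercontractivity (HC) ribbon} \cite{ag,nair,bg} of $X$ is
\[
\fR(X_1;\dots;X_n)\defeq\Big\{\lambda\in[0,1]^n:\ \sum_{i=1}^n\lambda_iI(U;X_i)\le I(U;X)\quad\forall U\Big\}.
\]
Wang and Gohari \cite{wg} obtain points of the ribbon from independence, either among the variables themselves or, through the Zhang--Yeung inequality, among auxiliary ones. A point obtained in this way is very robust: it also lies in every matrix $\Phi$-ribbon, and in particular the inequality above survives when $U$ is a quantum system. On the other hand, a distribution can have a large ribbon although no two of its variables are independent.

We therefore ask the opposite question: \emph{is every point of the ribbon explained by a hidden independence structure?} We use the following notion, in which $\star$ is an erasure symbol.

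\begin{definition}\label{def:image}
Let $\lambda\in[0,1]^n$ and $\theta\in(0,1]$. An \emph{independent $(\lambda,\theta)$-image} of $X$ is a tuple of \emph{mutually independent} variables $Y_i\in\cX_i\cup\{\star\}$, jointly distributed with $X$, such that
\[
\PP(Y_i=y\mid X)=\lambda_i\big(\theta\,\one\{y=X_i\}+(1-\theta)p_i(y)\big),\qquad y\in\cX_i .
\]
\end{definition}

Each $Y_i$ is thus the output of a standard noisy channel with input $X_i$, but the noises of different channels may be correlated. Our first result (Theorem~\ref{thm:main}) answers the question. If all marginal probabilities are at least $1/q$, where $q\ge3$, then every $\lambda$ in the HC ribbon admits an independent $(\lambda,\theta)$-image with
\[
\theta=c\,\frac{\log\log q}{\log q}.
\]
The constant $c>0$ is universal, so nothing is lost as $n$ grows. A counterexample shows that the dependence on $q$ is optimal. The dependence on $q$ disappears if $X$ is \emph{$K$-spread}, meaning that $K\geq 1$ and $\PP(X_A=x_A)\le K^{|A|}\prod_{i\in A}p_i(x_i)$ for all $A\subseteq[n]$ and all $x_A$. In that case we may take $\theta=c/K$ (Theorem~\ref{thm:spread}).

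Next, we turn to negative dependence. We prove that an integrable, negatively orthant dependent vector $X\in\R^n$ satisfies
\[
\E\varphi(X-\E X)\le\E\varphi\big(C(X^*-\E X^*)\big)\qquad\text{for every convex }\varphi:\R^n\to\R,
\]
where $X^*$ has independent coordinates with the same marginals and $C$ is universal (Theorem~\ref{thm:nod}). Shao's comparison theorem \cite{shao} gives this with $C=1$ for convex functions of $\sum_iX_i$, under the stronger hypothesis of negative association. Our statement covers sums with coefficients in any normed space, and their maxima.

Finally, an independent $(\lambda,\theta)$-image places $\theta^2\lambda/4$ in every matrix $\Phi$-ribbon (Theorem~\ref{thm:matrix}). Hence the matrix and scalar HC ribbons agree up to a factor that depends only on $q$, and at most polylogarithmically. Wang and Gohari \cite{wg2} show that matrix $\Phi$-entropy can give strictly worse constants than scalar $\Phi$-entropy. We do not decide whether the two HC ribbons coincide.

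The closest earlier results are comparison theorems for random processes. Van Handel \cite{vh}, building on Liu \cite{liu}, proved that a subgaussian vector is a multiple of a conditional expectation of a Gaussian vector. Rademacher and log-concave reference vectors are treated in \cite{weak}. For fixed $q$, an image with some $\theta>0$ can be extracted from this theory and the Bernoulli theorem \cite{bl,lz}. Rare letters require a Poisson-like reference instead. Symmetrized processes of this kind were characterized by Bednorz and Martynek \cite{bm}, and positive ones were studied by Park and Pham \cite{pp}. We add two ingredients: a comparison theorem that needs no symmetrization (Theorem~\ref{thm:comp}), and an entropic transport argument that turns the ribbon inequality into a covering property. Lemmas~\ref{lem:spread} and~\ref{lem:bern} are versions of known results. We credit them where they appear and prove them for completeness.

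\section{Preliminaries}
Logarithms are natural, and $c,C$ denote positive universal constants. Random variables and random functions take finitely many values unless stated otherwise.

\subsection{Matrix $\Phi$-entropy}
The class $\mathscr F_M$ of Chen and Tropp \cite{ct} consists of the continuous convex functions $\Phi:\R_+\to\R$ that are twice continuously differentiable on $(0,\infty)$ and have the following property in every dimension: the Fr\'echet derivative $\mathsf D\Phi'(\mt A)$ is invertible, and $\mt A\mapsto(\mathsf D\Phi'(\mt A))^{-1}$ is concave on positive definite matrices. It contains $t\log t$ and $t^p$ for $1<p\le2$. For a random positive semidefinite matrix $\mt F$, let
\[
\HPhi(\mt F)\defeq\nortr\big(\E\Phi(\mt F)-\Phi(\E\mt F)\big),
\]
where $\nortr$ is the normalized trace. The matrix $\Phi$-ribbon $\fR^M_\Phi(X_1;\dots;X_n)$ of \cite{wg} is the set of $\lambda\in[0,1]^n$ such that $\sum_i\lambda_i\HPhi(\E[\mt F|X_i])\le\HPhi(\mt F)$ for all $\mt F=\mt F(X)$ of all dimensions. It equals $[0,1]^n$ for mutually independent variables, by \cite[Proposition 2]{wg} and induction. For $\Phi(t)=t\log t$ it is contained in the HC ribbon.

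\subsection{Independent samples and entropic couplings}
Let $\cY$ be the disjoint union of finite alphabets $\cX_1,\dots,\cX_n$. For a measure $\nu$ and a function $g$ on $\cY$, write $\nu(g)=\sum_y\nu(y)g(y)$. We always set $g(\star)=0$. Fix a measure $\mu>0$ on $\cY$ with $\mu(\cX_i)\le1/2$ for all $i$. A \emph{$\mu$-sample} is a tuple $Y$ of independent variables $Y_i\in\cX_i\cup\{\star\}$ with $\PP(Y_i=y)=\mu(y)$ for $y\in\cX_i$. Its counting measure is $\Pi=\sum_{i:Y_i\ne\star}\delta_{Y_i}$, and $Y_{\widehat i}$ denotes $Y$ without its $i$-th coordinate.

The Donsker--Varadhan inequality states that
\begin{equation}\label{eq:dv}
\E\phi(A,B)\le I(A;B)+\E_A\log\E_{B'}e^{\phi(A,B')},
\end{equation}
where $B'$ is a copy of $B$ independent of $A$. In particular, every random function $g$ satisfies
\begin{equation}\label{eq:dvsample}
\E\,\Pi(g)\le I(g;Y)+\E\,\mu(e^g-1).
\end{equation}

In the rest of this subsection, $X$ is any finite random variable. For a function $G=G_X\ge0$ on $\cY$ that is determined by $X$, let $M^+(G)$ be the maximum of $\E\,\Pi(G)$ over all couplings of $X$ with a $\mu$-sample. The independent coupling gives $M^+(G)\ge\E\mu(G)$.

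\begin{definition}
A nonnegative measure $Z=Z_X$ on $\cY$ is \emph{covered} if $\E[\Pi|X]\ge Z$ for some coupling of $X$ with a $\mu$-sample. By the minimax theorem, this holds if and only if $\E Z(G)\le M^+(G)$ for all $G=G_X\ge0$.
\end{definition}

\begin{lemma}\label{lem:sink}
Let $G=G_X\ge0$. For each $\tau>0$ there are a coupling of $X$ with a $\mu$-sample $Y$ and a random function $w\ge1$ on $\cY$, whose restriction to $\cX_i$ is determined by $Y_{\widehat i}$, with the following properties. Write $I_\tau=I(X;Y)$.
\begin{enumerate}[\rm(i)]
\item $\E\,\Pi(G)\ge M^+(G)-\tau H(X)$, and $\int_0^\infty I_\tau\,d\tau\le M^+(G)$.
\item Given $(X,Y_{\widehat i})$, the law of $Y_i$ is proportional to the weights $1-\mu(\cX_i)$ at $\star$ and $\mu(u)e^{G(u)/\tau}/w(u)$ at $u\in\cX_i$.
\item For every $v$, we have $\PP(G(Y_i)\le v\mid Y)\le e^{v/\tau}/w(Y_i)$ on the event $Y_i\ne\star$.
\end{enumerate}
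\end{lemma}
\begin{proof}
By Sinkhorn's theorem \cite{sink}, a positive matrix can be scaled to have any prescribed positive marginals. So there is a coupling of the form
\[
\pi_\tau(x,y)=p_X(x)p_Y(y)\frac{\alpha(x)e^{\sum_iG_x(y_i)/\tau}}{z(y)},
\qquad z(y)=\sum_xp_X(x)\alpha(x)e^{\sum_iG_x(y_i)/\tau}.
\]
For any coupling $\pi$, the quantity $I(X;Y)-\E\Pi(G)/\tau$ equals $D(\pi\|\pi_\tau)$ plus a constant. Hence $\pi_\tau$ attains
$\psi(\tau)\defeq\max_\pi\{\E\Pi(G)-\tau I(X;Y)\}$, which gives the first claim in (i). The function $\psi$ is convex and nonnegative, $\psi(0)=M^+(G)$, and $-I_\tau$ is a subgradient at $\tau$. This gives the second claim.

For $u\in\cX_i$ put $w(u)=z(u,Y_{\widehat i})/z(\star,Y_{\widehat i})$. This is at least $1$ because $G\ge0$. Property (ii) is read off from the formula for $\pi_\tau$. For (iii), the terms of $z(Y)$ with $G_x(Y_i)\le v$ sum to at most $e^{v/\tau}z(\star,Y_{\widehat i})$.
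\end{proof}

\section{Independence structure under a ribbon constraint}

\subsection{A comparison theorem}
Write $[v]=\max\{-1,\min\{v,1\}\}$ for the truncation of a function $v$.

\begin{theorem}\label{thm:comp}
There is a universal constant $c_0\in(0,1]$ with the following property. Let $X$ be a finite random variable, let $Z=Z_X$ be a covered measure with mean $\bar Z$, and let $\cV$ be a linear space of functions on $\cY$. Suppose that
\begin{equation}\label{eq:hyp}
\E\,(Z-\bar Z)(g)\le I(g;X)+\E\,\mu(g^2)
\end{equation}
for every random function $g$ with values in $\{[v]:v\in\cV\}$. Then $X$ can be coupled with a $\mu$-sample so that
\[
\E[\Pi(v)\mid X]=\mu(v)+c_0\,(Z-\bar Z)(v)\qquad\text{for all }v\in\cV .
\]
\end{theorem}
The proof is in Appendix~\ref{app:comp}.

To apply the theorem, fix $\lambda\in\fR(X_1;\dots;X_n)$. Indices with $\lambda_i=0$ receive $Y_i=\star$ and are left out of $\cY$. For the rest of this section put
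\[
\mu(y)=\tfrac12\lambda_ip_i(y)\quad(y\in\cX_i),\qquad Z^0=\sum_i\lambda_i\delta_{X_i},
\]
so that $\E Z^0=2\mu$. Apply \eqref{eq:dv} to each coordinate, and then the ribbon inequality with $U=g$. For every random function $g$ this gives
\begin{equation}\label{eq:dvribbon}
\E Z^0(g)\le\sum_i\lambda_i\big(I(g;X_i)+\E\,p_i(e^g-1)\big)\le I(g;X)+2\,\E\,\mu(e^g-1).
\end{equation}

\begin{corollary}\label{cor:cover}
If $\lambda$ is in the HC ribbon and $\kappa Z^0$ is covered for some $\kappa>0$, then $X$ has an independent $(\lambda,c_0\kappa)$-image.
\end{corollary}
\begin{proof}
Taking expectations in the covering inequality gives $\kappa\le1/2$. Since $e^t-1-t\le t^2$ for $|t|\le1$, inequality \eqref{eq:dvribbon} implies \eqref{eq:hyp} for $Z=\kappa Z^0$, with $\cV$ the space of all functions. Theorem~\ref{thm:comp} gives a $\mu$-sample with
\[
\PP(Y_i=y\mid X)=\tfrac12\lambda_ip_i(y)+c_0\kappa\lambda_i\big(\one\{y=X_i\}-p_i(y)\big),\qquad \PP(Y_i=\star\mid X)=1-\tfrac12\lambda_i .
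\]
Independently for each $i$, replace $\star$ by a fresh sample from $p_i$ with probability $\lambda_i/(2-\lambda_i)$. This preserves independence and adds $\frac12\lambda_ip_i(y)$ to the first probability.
\end{proof}

\subsection{General distributions}

\begin{theorem}\label{thm:main}
\begin{enumerate}[\rm(i)]
\item Suppose that $q\ge3$ and $p_i(y)\ge1/q$ for all $i$ and all $y\in\cX_i$. Then for every $\lambda\in\fR(X_1;\dots;X_n)$, $X$ has an independent $(\lambda,\theta)$-image with $\theta=c\log\log q/\log q$.
\item For infinitely many $q$ there are variables $X_1,\dots,X_n$, each uniform on $q$ letters, such that $\lambda=(\frac12,\dots,\frac12)$ is in their HC ribbon and every independent $(\lambda,\theta)$-image has $\theta\le6\log\log q/\log q$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Corollary~\ref{cor:cover}, it suffices to prove
\begin{equation}\label{eq:goal}
\E Z^0(G)\le C\frac{\log q}{\log\log q}\,M^+(G)\qquad\text{for all }G=G_X\ge0.
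\end{equation}
We may assume that $G$ vanishes outside the letters $X_1,\dots,X_n$, since this leaves the left side unchanged and does not increase the right side. We first prove the following claim. If $L\ge1$, $\ell\ge3$, and such a $G$ is supported on letters $y$ with $p_i(y)\ge e^{-L}$, then
\begin{equation}\label{eq:claim}
(\log\ell)\,\E Z^0(G)\le32L\,M^+(G)+14e^{\ell}\,\E\mu(G).
\end{equation}

Fix $v>0$ and take the coupling of Lemma~\ref{lem:sink} with $\tau=v/(4L)$. Define
\[
B=\{y\in\cY:w(y)>e^{3L}\},\qquad a=\E\,\Pi(\{G>v/2\}).
\]
We will see that the sample finds the letters of large weight outside $B$, while $B$ is small.

Suppose that $G(X_i)>v$ and $X_i\notin B$. This event is determined by $(X,Y_{\widehat i})$. In Lemma~\ref{lem:sink}(ii), the letter $X_i$ then has weight at least $\frac12\lambda_ie^{-L}e^{4L}e^{-3L}=\lambda_i/2$. All the other weights sum to at most $1$, because $G$ vanishes on the other letters of $\cX_i$. So $Y_i=X_i$ with conditional probability at least $\lambda_i/3$. Summing over $i$,
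\begin{equation}\label{eq:m1}
\E Z^0(\{G>v\})\le3a+\E Z^0(B).
\end{equation}
If $Y_i\in B$, then Lemma~\ref{lem:sink}(iii) gives $\PP(G(Y_i)\le v/2\mid Y)\le e^{2L-3L}\le1/2$. Since $B\cap\cX_i$ is independent of $Y_i$,
\begin{equation}\label{eq:m2}
\E\mu(B)=\sum_i\PP(Y_i\in B)\le2a.
\end{equation}
The set $B$ is a function of $Y$, and $G$ is a function of $X$. Apply \eqref{eq:dvribbon} to $g=(\log\ell)\one_B$ and use \eqref{eq:m2}. Also apply \eqref{eq:dvsample} to $g=\ell\,\one\{G>v/2\}$. We obtain
\[
(\log\ell)\,\E Z^0(B)\le I_\tau+4\ell a,\qquad \ell a\le I_\tau+e^\ell\,\E\mu(\{G>v/2\}).
\]
Together with \eqref{eq:m1}, this yields
\[
(\log\ell)\,\E Z^0(\{G>v\})\le I_\tau+7\ell a\le8I_{v/(4L)}+7e^\ell\,\E\mu(\{G>v/2\}).
\]
Integrating over $v>0$ and using Lemma~\ref{lem:sink}(i) proves \eqref{eq:claim}.

We now prove \eqref{eq:goal}. At the cost of a constant we may enlarge $q$, so assume that $L=\log q$ and $\ell=\sqrt L$ satisfy $\log\ell\ge14$. Write $G=G'+G''$, where $G'$ is the restriction of $G$ to the letters of probability at least $e^{-\ell}$. The claim with parameters $(\ell,3)$ in place of $(L,\ell)$ gives
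\[
\E Z^0(G')\le(32\sqrt L+14e^3)\,M^+(G).
\]
For the other part, $\mu(G'')=\frac12\sum_i\lambda_ip_i(X_i)G''(X_i)\le\frac12e^{-\ell}Z^0(G'')$. The claim therefore gives
$(\log\ell-7)\,\E Z^0(G'')\le32L\,M^+(G)$, and so $\E Z^0(G'')\le128\,(L/\log L)\,M^+(G)$. Adding the two bounds proves \eqref{eq:goal}.

(ii) Let $n\ge3$. Give the edges of the complete graph on $[n]$ independent labels $E_e$, uniform on $[n^2]$, and let $X_i=(E_e)_{e\ni i}$. Then $q=n^{2(n-1)}$. Order the edges. By the chain rule and independence, $I(U;X_i)\le\sum_{e\ni i}I(U;E_e|E_{<e})$. Hence $\sum_iI(U;X_i)\le2I(U;X)$, and $\lambda$ is in the ribbon.

Given an independent $(\lambda,\theta)$-image, let $S=\{i:Y_i=X_i\}$. If $i,j\in S$ are distinct, then $Y_i$ and $Y_j$ give the same label to the edge $ij$. By independence this has probability at most $n^{-2}$. Thus
\[
\frac{n\theta}2\le\E|S|\le1+\E\binom{|S|}2\le\frac32 .
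\]
Since $n\le\log q\le2n\log n$, we get $\theta\le3/n\le6\log\log q/\log q$.
\end{proof}

\subsection{Spread distributions}
The next lemma is a coupling form of the covering property of spread measures; compare \cite{pp}. The signed kernel in its proof is, to the best of our recollection, due to Li \cite{li}. We only adapt it to general alphabets.

\begin{lemma}\label{lem:spread}
Let $\mu$ be any measure as in Section 2.2, and let $X_i\in\cX_i$. Suppose that a random set $S\subseteq[n]$ satisfies $\PP(A\subseteq S,\ X_A=x_A)\le\prod_{i\in A}\mu(x_i)$ for all $A$ and $x_A$. Then $\frac12\sum_i\PP(i\in S|X)\,\delta_{X_i}$ is covered.
\end{lemma}
The proof is in Appendix~\ref{app:spread}.

\begin{theorem}\label{thm:spread}
Suppose that $X$ is $K$-spread. Then for every $\lambda\in\fR(X_1;\dots;X_n)$, $X$ has an independent $(\lambda,\theta)$-image with $\theta=c_0/(4K)$.
\end{theorem}
\begin{proof}
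Put each $i$ in $S$ with probability $\lambda_i/(2K)$, independently of everything else. The hypothesis of Lemma~\ref{lem:spread} holds, so $Z^0/(4K)$ is covered. Apply Corollary~\ref{cor:cover}.
\end{proof}

\begin{remark}
An image transfers inequalities from independent to dependent sums. Let $f_i$ be vector-valued functions with $\E f_i(X_i)=0$ and $f_i(\star)=0$. Then $\E[f_i(Y_i)|X]=\theta\lambda_if_i(X_i)$. By Jensen's inequality,
\[
\E\varphi\Big(\theta\sum_i\lambda_if_i(X_i)\Big)\le\E\varphi\Big(\sum_if_i(Y_i)\Big)
\]
for every convex $\varphi$, and the summands on the right are independent.
\end{remark}

\section{Negative dependence and the convex order}
Real random variables $X_1,\dots,X_n$, not necessarily finite, are \emph{negatively orthant dependent} if for all $x\in\R^n$,
\[
\PP(X_i>x_i\ \forall i)\le\prod_i\PP(X_i>x_i)\quad\text{and}\quad\PP(X_i\le x_i\ \forall i)\le\prod_i\PP(X_i\le x_i).
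\]
Negatively associated variables have this property \cite{jp}. Integrating over level sets shows that it implies
\begin{equation}\label{eq:nod}
\E\prod_if_i(X_i)\le\prod_i\E f_i(X_i)
\end{equation}
whenever the functions $f_i\ge0$ are all nondecreasing or all nonincreasing. We write $V\le_{\rm cx}W$ if $\E\varphi(V)\le\E\varphi(W)$ for all convex $\varphi:\R^n\to\R$.

\begin{theorem}\label{thm:nod}
There is a universal constant $C$ with the following property. Let $X\in\R^n$ be integrable and negatively orthant dependent, and let $X^*$ have independent coordinates with the same marginals. Then
\[
X-\E X\le_{\rm cx}C\,(X^*-\E X^*).
\]
\end{theorem}

\begin{proof}
Every convex function is an increasing limit of Lipschitz convex functions, so it suffices to treat the latter. Nondecreasing maps of the coordinates preserve the hypothesis. By approximation in $L^1$, we may therefore assume that $X$ takes finitely many values and that $\E X=0$.

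We first round each variable to a dyadic grid of quantiles. Cut $(0,1)$ at the points $2^{-j}$ and $1-2^{-j}$ for $1\le j\le h$. This gives consecutive intervals $J_1,\dots,J_{2h}$, of lengths $r(1),\dots,r(2h)$. Choose $h\ge2$ so large that the quantile function $Q_i$ of each $X_i$ is constant on $J_1$ and on $J_{2h}$. Let $m_i(l)$ be the average of $Q_i$ over $J_l$, and extend $m_i$ to $[1,2h]$ by linear interpolation. Then $m_i$ is nondecreasing and its range contains all values of $X_i$. Let $t_i(x)$ be the point of $m_i^{-1}(x)$ closest to $h+\frac12$, and put
\[
L_i=\lfloor t_i(X_i)+\omega_i\rfloor,
\]
where the $\omega_i$ are uniform on $[0,1)$ and independent of each other and of $X$. Then $\E[m_i(L_i)|X]=X_i$. Since $t_i$ is increasing, the vector $L$ also satisfies \eqref{eq:nod}.

If $L_i\ge l\ge h+2$, then $t_i(X_i)>l-1$, and so $X_i>m_i(l-1)$ by the choice of $t_i$. This has probability at most $\sum_{k\ge l-1}r(k)\le4r(l)$. Also $4r(h+1)=1$. Arguing symmetrically in the lower half, we obtain
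\begin{equation}\label{eq:tails}
\PP(L_i\ge l)\le4r(l)\quad(l>h),\qquad\PP(L_i\le l)\le4r(l)\quad(l\le h).
\end{equation}

We apply Theorem~\ref{thm:comp} to $L$. Let each alphabet $\cX_i$ be a copy of $[2h]$, with $\mu(l)=r(l)/2$. Put $Z^0=\sum_i\delta_{L_i}$, and let $\cV$ consist of the functions that are a multiple of $m_i$ on each $\cX_i$. By \eqref{eq:tails}, the mean $\bar Z^0$ is at most $8\mu$.

To check covering, choose one of the two halves of $[2h]$ at random. Put each $i$ for which $L_i$ lies in that half into $S$ independently with probability $1/8$. By \eqref{eq:nod} and \eqref{eq:tails}, the hypothesis of Lemma~\ref{lem:spread} holds. As $\PP(i\in S|L)=1/16$, the measure $Z=Z^0/32$ is covered.

To check \eqref{eq:hyp}, let $g=[v]$ with $v\in\cV$. Then $g$ is monotone on each alphabet. Separate the nondecreasing coordinates from the others, and use the Cauchy--Schwarz inequality and \eqref{eq:nod}:
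\[
\log\E e^{Z^0(g)/2}\le\frac12\sum_i\log\E e^{g(L_i)}\le\frac12\bar Z^0(g)+4\mu(g^2).
\]
By \eqref{eq:dv}, every random $g$ of this form satisfies $\E(Z^0-\bar Z^0)(g)\le2I(g;L)+8\E\mu(g^2)$. This implies \eqref{eq:hyp} for $Z$.

The function $m_i$ has mean zero under both $r$ and the law of $L_i$. So Theorem~\ref{thm:comp} gives a $\mu$-sample with $\E[m_i(Y_i)|L]=\frac{c_0}{32}m_i(L_i)$ for all $i$.

Lastly, write $X_i^*=Q_i(V_i)$ with independent uniform $V_i$. A $\mu$-sample can be produced by reporting, independently with probability $1/2$, the interval that contains $V_i$. For this sample, $\E[X_i^*|Y]=m_i(Y_i)$. Three applications of Jensen's inequality now give
\[
X\le_{\rm cx}(m_i(L_i))_{i}\le_{\rm cx}\frac{32}{c_0}(m_i(Y_i))_i\le_{\rm cx}\frac{32}{c_0}X^*.\qedhere
\]
\end{proof}

\begin{corollary}
Let $X$ be centered and negatively orthant dependent. For all vectors $v_1,\dots,v_n$ in a normed space and all $p\ge1$,
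\[
\E\max_{k\le n}\Big\|\sum_{i\le k}X_iv_i\Big\|^p\le C^p\,\E\max_{k\le n}\Big\|\sum_{i\le k}X_i^*v_i\Big\|^p .
\]
For all Hermitian matrices $\mt A_1,\dots,\mt A_n$, we have $\E\operatorname{tr}\exp\big(\sum_iX_i\mt A_i\big)\le\E\operatorname{tr}\exp\big(C\sum_iX_i^*\mt A_i\big)$.
\end{corollary}

\section{Matrix $\Phi$-ribbon}

\begin{theorem}\label{thm:matrix}
Suppose $\Phi\in\mathscr F_M$. If $X$ has an independent $(\lambda,\theta)$-image, then $\theta^2\lambda/4\in\fR^M_\Phi(X_1;\dots;X_n)$.
\end{theorem}
\begin{proof}
By continuity, assume that $\mt F=\mt F(X)$ is positive definite. Put $\mt M=\E\mt F$ and $\mt F_i=\E[\mt F|X_i]$. Definition~\ref{def:image} gives $\E[\mt F|Y_i=y]=\mt M+\theta(\mt F_i(y)-\mt M)$ and $\E[\mt F|Y_i=\star]=\mt M$. By the convexity of $\nortr\,\Phi$ and the independence of the $Y_i$,
\[
\HPhi(\mt F)\ge\HPhi(\E[\mt F|Y])\ge\sum_i\HPhi(\E[\mt F|Y_i])=\sum_i\lambda_i\HPhi\big(\mt M+\theta(\mt F_i-\mt M)\big).
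\]
It remains to show that $\HPhi(\mt M+\theta(\mt F_i-\mt M))\ge\frac{\theta^2}4\HPhi(\mt F_i)$.

The map $\Lambda(\mt A)=(\mathsf D\Phi'(\mt A))^{-1}$ is positive and concave on the positive definite cone. It is therefore monotone, and $\Lambda(s\mt A)\ge s\Lambda(\mt A)$ for $0<s\le1$. Hence $s\mt A\le\mt B$ implies $s\,\mathsf D\Phi'(\mt B)\le\mathsf D\Phi'(\mt A)$. Put
\[
\mt H=\mt F_i-\mt M,\qquad\mt A_t=(1-t)\mt M+t\mt F_i,\qquad Q(t)=\E\,\nortr\big(\mt H\,\mathsf D\Phi'(\mt A_t)(\mt H)\big).
\]
For $0\le u\le t<1$ we have $(1-t)\mt A_u\le\mt A_t$, and so $(1-t)Q(t)\le Q(u)$. By Taylor's formula,
\[
\HPhi(\mt F_i)=\int_0^1(1-t)Q(t)\,dt\le\int_0^1Q(\theta t/2)\,dt\le4\int_0^1(1-u)Q(\theta u)\,du=\frac4{\theta^2}\HPhi(\mt A_\theta).\qedhere
\]
\end{proof}

Combining this with Theorems~\ref{thm:main} and~\ref{thm:spread}, we obtain the following.

\begin{corollary}\label{cor:matrix}
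Suppose $\Phi\in\mathscr F_M$. If all marginal probabilities are at least $1/q$, where $q\ge3$, then
\[
c\Big(\frac{\log\log q}{\log q}\Big)^2\,\fR(X_1;\dots;X_n)\subseteq\fR^M_\Phi(X_1;\dots;X_n).
\]
If $X$ is $K$-spread, the inclusion holds with the factor $c/K^2$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main}(ii) shows optimality for independent images only. We do not claim that the factors in Corollary~\ref{cor:matrix} are optimal, and we leave open whether they can be replaced by an absolute constant.
\end{remark}

\appendix

\section{Proof of Theorem \ref{thm:comp}}\label{app:comp}
For a function $d\ge0$ on pairs of values of $X$ with $d(x,x)=0$, define
\[
\Gamma[d]\defeq-\E\log\sum_{x'}p_X(x')e^{-d(X,x')}.
\]
This is nondecreasing in $d$, and $\Gamma[d]\le\min\{H(X),\max d\}$. Jensen's inequality gives $\Gamma[d]\le4\Gamma[d/4]$. Draw $\hat X$ from the channel $p(x'|x)\propto p_X(x')e^{-d(x,x')}$. Then
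\begin{equation}\label{eq:test}
I(X;\hat X)+\E d(X,\hat X)\le\E\log\frac{p(\hat X|X)}{p_X(\hat X)}+\E d(X,\hat X)=\Gamma[d].
\end{equation}

The following lemma is a form of the Bednorz--Lata\l a theorem \cite{bl}, close to the distributional version of Liu and Zadik \cite{lz}. Its proof is in Appendix~\ref{app:bern}.

\begin{lemma}\label{lem:bern}
Let $a_x\in\R^n$ for each value $x$ of $X$, and let $d_s(x,x')=\sum_i\min\{s^2(a_{x,i}-a_{x',i})^2,1\}$. Let $b$ be the maximum of $\E\langle\varepsilon,a_X\rangle$ over all couplings of $X$ with a uniform $\varepsilon\in\{-1,1\}^n$. Then
$\int_0^\infty\Gamma[d_s]\,s^{-2}\,ds\le Cb$.
\end{lemma}

For a $\cV$-valued function $T=T_X$ of $X$, let $M(T)\geq0$ be the maximum of $\E(\Pi-\mu)(T)$ over all couplings of $X$ with a $\mu$-sample. As the coupling varies, the maps $(x,v)\mapsto\E[(\Pi-\mu)(v)|X=x]$ form a compact convex set with support function $M$. By the separation theorem, it suffices to prove
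\begin{equation}\label{eq:dual}
\E(Z-\bar Z)(T)\le C\,M(T)\qquad\text{for all such }T.
\end{equation}

\emph{Step 1: a lower bound on $M(T)$.} Let $Y'$ be independent of $X$, with independent coordinates such that $\PP(Y_i'=y)=2\mu(y)$ for $y\in\cX_i$ and $Y_i'=\star$ otherwise. Let $b(Y')$ and $d_s^{Y'}$ be the quantities of Lemma~\ref{lem:bern} for the vectors $a_x=(T_x(Y_i'))_i$.

Given $Y'$, couple $\varepsilon$ optimally with $X$. Then $\varepsilon$ is independent of $Y'$, so erasing the coordinates of $Y'$ with $\varepsilon_i=-1$ produces a $\mu$-sample. Because $Y'$ is independent of $X$, this sample has
\[
\E\Pi(T)=\E\sum_i\frac{1+\varepsilon_i}2\,T(Y_i')=\E\mu(T)+\frac12\E b(Y').
\]
Hence $\E b(Y')\le2M(T)$.

Put $\rho_s(x,x')=\mu(\min\{s^2(T_x-T_{x'})^2,1\})$. Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\E\exp(-d_s^{Y'}(x,x'))\le\exp(-\rho_s(x,x'))$. By Jensen's inequality, $\Gamma[\rho_s]\le\E\,\Gamma[d_s^{Y'}]$. Lemma~\ref{lem:bern} and monotonicity in $s$ now give
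\begin{equation}\label{eq:sum}
\sum_{k\in\mathbb Z}2^{-k}\Gamma[\rho_{2^k}]\le2\int_0^\infty\Gamma[\rho_s]\frac{ds}{s^2}\le C\,M(T).
\end{equation}

\emph{Step 2: a decomposition of $T$.} Fix a positive integer $k_0$ with $|T|\le2^{k_0-1}$. For $|k|<k_0$, let $\hat X_k$ be as in \eqref{eq:test} for $d=\rho_{2^k}$, conditionally independent given $X$, and put $T^{(k)}=T_{\hat X_k}$. Put $T^{(-k_0)}=0$ and $T^{(k_0)}=T$. Define
\[
\gamma_k=I(X;T^{(k)})+\E\mu\big(\min\{4^k(T-T^{(k)})^2,1\}\big),\qquad J=\sum_{|k|\le k_0}2^{-k}\gamma_k .
\]
We have $\gamma_{-k_0}\le4^{-k_0}\E\mu(T^2)$ and $\gamma_{k_0}\le H(X)$. So \eqref{eq:test} and \eqref{eq:sum} give
\begin{equation}\label{eq:J}
J\le C\,M(T)+o(1)\qquad(k_0\to\infty).
\end{equation}
For $-k_0\le k<k_0$ let $g_k=[2^k(T^{(k+1)}-T^{(k)})]$, and put
\[
R'=T-\sum_k2^{-k}g_k,\qquad R=\E[R'|X].
\]

We claim that
\begin{equation}\label{eq:L1}
\E\mu(|R|)\le20J.
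\end{equation}
Fix a point of $\cY$. If $|T-T^{(j)}|\le2^{-j-1}$ at this point for all $j$, then no $g_k$ is truncated there, and $R'=0$. Otherwise let $j$ be the least index that violates this bound; note that $j>-k_0$. No truncation occurs for $k<j-1$, so
\[
|R'|\le|T-T^{(j-1)}|+\sum_{k\ge j-1}2^{-k}\le5\cdot2^{-j}\le20\cdot2^{-j}\min\{4^j(T-T^{(j)})^2,1\}.
\]
Bounding the last expression by the sum over all $j$ and integrating proves \eqref{eq:L1}.

Conditional independence gives $I(g_k;X)\le I(X;T^{(k)})+I(X;T^{(k+1)})$. Also $\min\{(u+v)^2,1\}\le2\min\{u^2,1\}+2\min\{v^2,1\}$. Hence
\[
\sum_k2^{-k}\big(I(g_k;X)+\E\mu(g_k^2)\big)\le\sum_k2^{1-k}(\gamma_k+\gamma_{k+1})\le6J.
\]
By \eqref{eq:hyp}, it follows that $\E(Z-\bar Z)(T-R)\le6J$. Since $Z$ is covered, $\bar Z\le\mu$. With \eqref{eq:L1} we obtain
\begin{equation}\label{eq:upper}
\E(Z-\bar Z)(T)\le26J+\E Z(R_+).
\end{equation}
Similarly, take any coupling of $X$ with a $\mu$-sample $Y$, and make $Y$ conditionally independent of the $\hat X_k$ given $X$. Then $I(g_k;Y)\le I(g_k;X)$, and \eqref{eq:dvsample} applied to each $-g_k$ gives $\E(\Pi-\mu)(R-T)\le6J$. So every coupling satisfies
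\begin{equation}\label{eq:any}
\E(\Pi-\mu)(R)\le M(T)+6J.
\end{equation}

\emph{Step 3: the positive part.} Use the coupling of Lemma~\ref{lem:sink} for $G=R_+$. Since $Z$ is covered, part (i) of that lemma gives $\E\Pi(R_+)\ge\E Z(R_+)-\tau H(X)$. By part (ii), $\E[\Pi|X]\le2\mu$ on the set $\{R\le0\}$, and so $\E\Pi(R_-)\le2\E\mu(R_-)$. Therefore
\[
\E(\Pi-\mu)(R)\ge\E Z(R_+)-\tau H(X)-\E\mu(|R|).
\]
Let $\tau\to0$. By \eqref{eq:L1} and \eqref{eq:any}, $\E Z(R_+)\le M(T)+26J$. Then \eqref{eq:upper} gives $\E(Z-\bar Z)(T)\le M(T)+52J$. Letting $k_0\to\infty$ in \eqref{eq:J} proves \eqref{eq:dual}. \qed

\section{Proof of Lemma \ref{lem:bern}}\label{app:bern}
The idea of integrating an estimation error over the signal strength is due to Zadik \cite{zadik}, and the use of Cauchy noise to Liu and Zadik \cite{lz}.

Let $N\in\R^n$ have independent standard Cauchy coordinates and be independent of $X$. Put $O_s=N+sa_X$ and $I(s)=I(X;O_s)$. Write $\Gamma(s)=\Gamma[d_s]$ and $\mathcal J=\int_0^\infty\Gamma(s)s^{-2}ds$. This integral is finite, because $\Gamma(s)\le H(X)$ and $\Gamma(s)=O(s^2)$.

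\emph{Step 1: the integrated error.} By linear programming duality, there is a function $m$ with $\E m(X)=0$ and $\E\max_x\{\langle\varepsilon,a_x\rangle+m(x)\}=b$. Let $V(u)=\sqrt{1+u^2}$, and define
\[
h_x(s)=m(x)-\frac1s\sum_i\big(V(O_{s,i}-sa_{x,i})-V(N_i)\big),\qquad h(s)=\max_xh_x(s).
\]
Let $\hat x$ be the first maximizer in a fixed order, and put $\hat N=O_s-sa_{\hat x}$. For each $s$, both are functions of $O_s$. The function $h$ is locally Lipschitz, and for almost every $s$,
\[
-h'(s)=\frac1{s^2}\sum_i\big(V(N_i)-V(\hat N_i)-V'(\hat N_i)(N_i-\hat N_i)\big)\ge\frac1{2s^2}\sum_i\big(V'(N_i)-V'(\hat N_i)\big)^2.
\]
The inequality uses $0\le V''\le1$. Moreover, $h(s)\ge h_X(s)=m(X)$, and
\[
h(0+)=\max_x\{\langle V'(N),a_x\rangle+m(x)\}-\langle V'(N),a_X\rangle .
\]
The variables $V'(N_i)$ are independent, symmetric and bounded by $1$. So $V'(N)$ is a conditional expectation of a uniform sign vector, and $\E h(0+)\le b$ by Jensen's inequality. Put $e(s)=\E\sum_i\Var(V'(N_i)|O_s)$. Since $\hat N$ is a function of $O_s$, we conclude that
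\begin{equation}\label{eq:area}
\int_0^\infty e(s)\frac{ds}{s^2}\le2b.
\end{equation}

\emph{Step 2: a bound on $\Gamma$.} Let $X'$ be a conditionally independent copy of $X$ given $O_s$. Put $\Delta=a_X-a_{X'}$ and $N'=O_s-sa_{X'}=N+s\Delta$. Then $\E\sum_i(V'(N_i)-V'(N_i'))^2=2e(s)$. Since $V''\ge5^{-3/2}$ on $[-2,2]$, the event $|N_i|\le1$ implies $\min\{s^2\Delta_i^2,1\}\le125(V'(N_i)-V'(N_i'))^2$. Hence, for $L\ge1$,
\[
\phi(X,X',N)\defeq\sum_i\one\{|N_i|\le1\}\min\{L^2s^2\Delta_i^2,1\}\quad\text{satisfies}\quad\E\phi\le250L^2e(s).
\]
Given $X$, the relative entropy of the law of $(X',N)$ with respect to $p_X\otimes p_N$ has mean $I(X';O_s)=I(s)$. The Gibbs variational inequality therefore gives
\[
-\E\log\int e^{-\phi(X,x',\nu)}\,dp_X(x')\,dp_N(\nu)\le I(s)+250L^2e(s).
\]
We have $\PP(|N_i|\le1)=1/2$, and $(1+e^{-u})/2\le e^{-u/4}$ on $[0,1]$. So the left side is at least $\Gamma[d_{Ls}/4]\ge\Gamma(Ls)/4$. Thus
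\begin{equation}\label{eq:b1}
\Gamma(Ls)\le4I(s)+1000L^2e(s).
\end{equation}

\emph{Step 3: a bound on $I$.} The Poisson integral formula gives $\E\log(1+(N_i+u)^2)=\log(4+u^2)$. So two standard Cauchy laws at distance $u$ have relative entropy $\log(1+u^2/4)$. Choose $k_1\geq0$ with $s|a_{x,i}-a_{x',i}|\le2^{k_1}$ for all $x,x',i$. For $|u|\le2^{k_1}$, telescoping the sequence $\log(1+4^{-k}u^2/4)$ gives
\[
\log(1+u^2/4)\le2\sum_{k=0}^{k_1}\min\{4^{-k}u^2,1\}.
\]
For $0\le k\le k_1$, let $\hat X_k$ be as in \eqref{eq:test} for $d=d_{2^{-k}s}$. Take these variables conditionally independent given $X$, and independent of $N$. Let $W=(\hat X_k)_k$, and let $X''$ be a conditionally independent copy of $X$ given $W$. By the convexity of relative entropy, and since each $\sqrt{d_t}$ satisfies the triangle inequality,
\[
I(X;O_s|W)\le2\sum_k\E d_{2^{-k}s}(X,X'')\le8\sum_k\E d_{2^{-k}s}(X,\hat X_k).
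\]
Also $I(X;W)\le\sum_kI(X;\hat X_k)$. Hence
\begin{equation}\label{eq:b2}
I(s)\le I(X;W)+I(X;O_s|W)\le8\sum_{k\ge0}\Gamma(2^{-k}s).
\end{equation}

Integrate \eqref{eq:b1} and \eqref{eq:b2} against $s^{-2}ds$, and use \eqref{eq:area}. This gives $L\mathcal J\le64\mathcal J+2000L^2b$. Taking $L=128$ finishes the proof. \qed

\section{Proof of Lemma \ref{lem:spread}}\label{app:spread}
Take $k$ independent copies of $(X,S)$, and view them as one pair $(\mathbf X,\mathbf S)$ on $kn$ coordinates. The hypothesis of the lemma holds for this pair. Let $\mathbf Y$ and $\mathbf Y'$ be independent of it and of each other, each consisting of $k$ independent $\mu$-samples.

Fix $\delta>0$. Call a $k$-tuple \emph{typical} if its empirical law is within $\delta$ of the true law in total variation. Let $f$ be the indicator that $\mathbf Y$ is typical, and let $\mathcal E$ be the event that $(\mathbf X,\mathbf S)$ is typical. For large $k$, both $\E f$ and $\PP(\mathcal E)$ are at least $3/4$.

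For a letter $x\ne\star$, put $\phi_x(u)=\one\{u=x\}/\mu(x)-1$. Define
\[
\mathcal K=\prod_{j\in\mathbf S}\big(1-\phi_{\mathbf X_j}(\mathbf Y_j)\,\phi_{\mathbf X_j}(\mathbf Y_j')\big).
\]
Then $\mathcal K=0$ unless $\mathbf X_j\in\{\mathbf Y_j,\mathbf Y_j'\}$ for every $j\in\mathbf S$. Let $f=\sum_Af_A$ be the orthogonal (Efron--Stein) decomposition of $f$. Its components satisfy $\E[f(\mathbf Y)\prod_{j\in A}\phi_{x_j}(\mathbf Y_j)]=f_A(x_A)$. Expanding the product and using the hypothesis,
\begin{align*}
\E\big[\one_{\mathcal E}f(\mathbf Y)f(\mathbf Y')\mathcal K\big]
&=\E\Big[\one_{\mathcal E}\sum_{A\subseteq\mathbf S}(-1)^{|A|}f_A(\mathbf X_A)^2\Big]\\
&\ge\PP(\mathcal E)(\E f)^2-\sum_{A\ne\emptyset}\E f_A(\mathbf Y_A)^2\\
&=\PP(\mathcal E)(\E f)^2-\Var f\ \ge\ \frac{27}{64}-\frac14>0.
\end{align*}
So there is a realization in which all three tuples are typical and $\mathcal K\ne0$. Take its joint empirical law over the $k$ copies, and pass to a limit point as $\delta\to0$. We obtain a coupling of $(X,S)$ with two $\mu$-samples $Y$ and $Y'$ such that $X_i\in\{Y_i,Y_i'\}$ for all $i\in S$. Choosing one of the two samples by a fair coin gives the required covering. \qed

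\end{document}
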